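# Speed of belief propagation in Gaussian interpolation from randomly placed data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiss and Freeman proved that Gaussian belief propagation converges geometrically to the exact means when the potentials are diagonally dominant. They tested it on interpolation from randomly placed observations on a grid. It outran successive over-relaxation (SOR) with relaxation constant 1.9, and it kept its speed when the weak prior that supplies dominance was removed.

We determine the speed of belief propagation on this problem, for parallel updates, noisy data and no prior at the unobserved nodes. On $\mathbb Z^d$, $d\ge2$, the number of iterations after which the mean squared error at a node stays below $\varepsilon$ is asymptotic to an explicit constant times $\log^{1+2/d}(1/\varepsilon)$. We also find the constant for red-black SOR. In the plane, as $\varepsilon\to0$, belief propagation needs as many iterations as Gauss–Seidel and 19 times as many as SOR with constant 1.9. SOR tuned to $\varepsilon$ needs only $O(\log^{1+1/d}(1/\varepsilon))$.

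We also find the convergence rate of belief propagation, to first order, for typical observation patterns on large finite tori. It tends to 1 with the size of the torus, and tuned SOR is faster by an unbounded factor.

---

Filling in a surface from scattered measurements is a basic task in vision and spatial statistics. With a Gaussian smoothness prior the answer solves a sparse linear system, which can be attacked either by classical relaxation or by belief propagation.

Weiss and Freeman [11] showed that the fixed points of Gaussian belief propagation give exact means. Under diagonal dominance their proof also gives a geometric convergence rate that does not depend on the size of the network. They then ran the algorithm on a $25\times25$ grid with 20% of the nodes observed, and it converged much faster than SOR. Removing the weak prior at the unobserved nodes, so that their theorem no longer applied, hardly changed its speed. Favorable comparisons with classical iterations were later reported for other linear systems [9]. It is natural to hope that the theorem extends to this setting, and that the advantage over SOR can be proved.

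Several things have been learned since:

- Walk-summability guarantees convergence from suitable initial messages [4, 7]. It holds for every finite connected interpolation problem with at least one observation.
- There are geometric upper bounds on the error, with rates that depend on the network [5, 13].
- For averaging and for Laplacian systems, the error can be expressed through random walks on the unwrapped tree, or through non-backtracking walks on the graph [6, 8].

The last of these is closest to our approach. None of them gives the speed for randomly placed data, and we know of no earlier lower bound for that problem.

Here we prove matching upper and lower bounds, and they rule out both hopes. The slowdown comes from large regions without observations. This mechanism, and the constant attached to it, come from the theory of random walks among traps [1, 2, 10]. The main new step is to prove that belief propagation does not escape it. This does not follow from an eigenvalue calculation, because belief propagation makes a good initial guess that may cancel the slow part of the error. With only one observed node, for example, its means are exact after finitely many steps.

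## 1 Interpolation in Gaussian Markov random fields

We work on a connected simple graph in which every node has degree $\Delta\ge3$. Let $\chi_i=1$ if node $i$ is observed and $\chi_i=0$ otherwise. We call $\chi$ the *mask*. Given data $y$ and a weight $0<w<\infty$, the posterior is

$$P(x\mid y)\propto\exp\Big(-\tfrac12\sum_{\{i,j\}}(x_i-x_j)^2-\tfrac w2\sum_i\chi_i(x_i-y_i)^2\Big),$$

where the first sum is over edges. Up to scaling, this is the model of [11, Section 5] with no prior at the unobserved nodes.

We assume that the graph has a finite *turning length* $b$. This means that for all nodes $i,j$ and every neighbor $i'$ of $i$, there is a non-backtracking path from $i$ to $j$, of length at most $\operatorname{dist}(i,j)+b$, that does not begin with the step to $i'$.

For $d\ge2$, the lattice $\mathbb Z^d$ and its tori of side at least 4 have $b=2$. Indeed, if every shortest path begins with the forbidden step, then $j$ lies on that axis. One can step sideways, run parallel to the axis, and step back.

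The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the iteration number, the mask or the size of the graph.

### 1.1 Exact inference

Put $J(i,j)=1/(\Delta+w\chi_i)$ for neighbors $i,j$, and $J(i,j)=0$ otherwise. Put $\kappa=w/(\Delta+w)$. The posterior mean $x^*$ solves

$$x_i=(Jx)_i+\kappa\chi_iy_i .$$

Iterating this equation is the Jacobi method.

Consider a simple random walk $X_m$ that dies with probability $\kappa$ at each visit to an observed node. Let $\zeta$ be the number of steps it makes before dying. We write $\Pr$ for probabilities concerning the walk, with the mask fixed. Then

$$x^*_i=\sum_jK(i,j)y_j,\qquad K(i,j)={\Pr}_i(X_\zeta=j)=\kappa\chi_j\sum_{m\ge0}J^m(i,j).\tag{1}$$

On $\mathbb Z^d$ we take (1) as the definition of $x^*$. Section 1.4 shows that it is the limit of posterior means on finite networks.

The matrix $J$ is a self-adjoint contraction for the inner product with weights $\Delta+w\chi_i$. Fix a node $0$, and let $\nu$ be the spectral measure of $J$ at that node. It is a probability measure on $[-1,1]$. The weights lie between $\Delta$ and $\Delta+w$, so every real polynomial $Q$ satisfies

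$$Q(J)(0,0)=\int Q\,d\nu,\qquad \sum_jQ(J)(0,j)^2\le C\int Q^2\,d\nu.\tag{2}$$

In particular, $J^{2m}(0,0)$ is nonincreasing in $m$.

### 1.2 Belief propagation

The message from $i$ to $j$ is proportional to $\exp(-\frac12P_{ij}x_j^2+h_{ij}x_j)$. With sums taken over the neighbors of $i$, the updates are

$$R_{ij}=w\chi_i+\sum_{k\ne j}P_{ki},\qquad P_{ij}\leftarrow\frac{R_{ij}}{1+R_{ij}},\qquad h_{ij}\leftarrow\frac{w\chi_iy_i+\sum_{k\ne j}h_{ki}}{1+R_{ij}}.\tag{3}$$

As in [11], all messages start as constant functions and are updated in parallel. The estimate at node $i$ is

$$\hat x_i=\frac{w\chi_iy_i+\sum_kh_{ki}}{w\chi_i+\sum_kP_{ki}},$$

which we set to zero while the denominator vanishes. After $t$ iterations it has the form $\sum_jK_t(i,j)y_j$, where $K_t$ depends only on the mask.

### 1.3 Successive over-relaxation

On a bipartite graph, one iteration of red-black SOR with constant $0<\omega<2$ applies

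$$x_i\leftarrow(1-\omega)x_i+\omega\big((Jx)_i+\kappa\chi_iy_i\big)$$

first at all odd nodes and then at all even nodes. We start from $x=0$ and take node $0$ to be even. The case $\omega=1$ is Gauss–Seidel.

Define polynomials by

$$Q_{-1}=Q_0=1,\qquad Q_{n+1}(\lambda)=\omega\lambda Q_n(\lambda)-(\omega-1)Q_{n-1}(\lambda).\tag{4}$$

By induction, the error $x^*-x$ after $t$ iterations is $Q_{2t}(J)x^*$ on the even nodes and $Q_{2t-1}(J)x^*$ on the odd nodes.

### 1.4 Randomly placed data

In the *lattice model* the graph is $\mathbb Z^d$ with $d\ge2$, and each node is observed independently with probability $0<p<1$. We write $|j|$ for graph distance from the origin.

The data are $y_j=f_j+\xi_j$. The surface $f$ may be fixed or random, subject to $\mathbb Ef_j^2\le C(1+|j|)^C$. The noise variables $\xi_j$ are i.i.d., with mean zero and finite positive variance. Mask, surface and noise are independent, and $\mathbb E,\mathbb P$ refer to all three.

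A walk that reaches distance $n$ alive has survived its first visits to $n$ distinct nodes. Averaged over the mask, this has probability at most $(1-p\kappa)^n$. Hence $\mathbb EK(i,j)\le(1-p\kappa)^{|i-j|}$, and Jensen's inequality gives

$$\mathbb E\Big(\sum_{|j-i|>t}K(i,j)y_j\Big)^2\le Ce^{-ct}\qquad(|i|\le2t).\tag{5}$$

Suppose the weights $K'(j)$ depend only on the mask and vanish for $|j|>t$. Minkowski's inequality, applied given the mask, and (5) yield

$$\mathbb E\Big(\sum_jK'(j)y_j-x_0^*\Big)^2\le Ct^C\,\mathbb E\Big(\sum_j|K'(j)-K(0,j)|\Big)^2+Ce^{-ct}.\tag{6}$$

For example, let $K'$ come from exact inference on the ball of radius $t$, with $K'=0$ if that ball has no observation. The walk on the ball agrees with the lattice walk until it reaches distance $t$, so the right side of (6) is at most $Ce^{-ct}$. The data that can reach a node in $t$ iterations therefore determine its mean to exponential accuracy. The slower convergence found below is due to the algorithms.

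## 2 Dynamics on the lattice

For either algorithm, let $\hat x^{\,s}$ be the estimate after $s$ iterations. The error need not be monotone, so we define

$$\mathcal E(t)=\sup_{s\ge t}\mathbb E(\hat x^{\,s}_0-x_0^*)^2,\qquad \tau(\varepsilon)=\min\{t:\mathcal E(t)\le\varepsilon\}.$$

Let $\Omega_d$ be the volume of the Euclidean unit ball, and let $\Lambda_d$ be the lowest Dirichlet eigenvalue of $-\nabla^2$ on it. Put

$$\alpha=\frac d{d+2},\qquad \beta=-\log(1-p),\qquad c_*=\min_{r>0}\Big(\beta\Omega_dr^d+\frac{\Lambda_d}{2d\,r^2}\Big),$$

and call the minimizer $r_*$. Finally, let

$$A=\frac{\Delta}{\Delta-2},\qquad A_\omega=\frac{2\omega}{2-\omega}.$$

On the lattice, $A=d/(d-1)$.

**Claim 1:** In the lattice model, belief propagation satisfies

$$\mathcal E(t)=\exp\big(-(c_*+o(1))(2At)^\alpha\big)\qquad(t\to\infty).$$

Consequently

$$\tau(\varepsilon)\sim\frac1{2A}\Big(\frac{\log(1/\varepsilon)}{c_*}\Big)^{1+2/d}\qquad(\varepsilon\to0).$$

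**Claim 2:** In the lattice model, red-black SOR with any fixed $0<\omega<2$ satisfies the same formulas with $A_\omega$ in place of $A$. For a suitable choice of $\omega$ depending on $\varepsilon$, but not on the realized mask or data, $\tau(\varepsilon)=O(\log^{1+1/d}(1/\varepsilon))$.

In the plane, $A=2$ and $c_*=j_0\sqrt{\pi\beta}$, where $j_0\approx2.405$ is the first zero of the Bessel function of order zero. With 20% of the nodes observed, belief propagation has $\log\mathcal E(t)\sim-c\sqrt t$ with $c\approx4.03$, whatever the weight $w$. For every $p$ and $w$, the two claims give

$$\frac{\tau_{\rm BP}(\varepsilon)}{\tau_{\rm SOR}(\varepsilon)}\longrightarrow\frac{\omega}{2-\omega}\qquad(d=2).$$

This ratio is 1 at $\omega=1$ and 19 at $\omega=1.9$.

The intuition is as follows. After $t$ iterations, belief propagation treats the walk of Section 1.1 correctly until that walk reaches depth $t$ in the unwrapped tree. This takes about $At$ steps. The cheapest way for the walk to live so long is to stay inside a ball with no observations. The constant $c_*$ balances the rarity of the ball against the difficulty of staying in it. The factor $A$ is also familiar from the diffusion constant of the non-backtracking walk [3].

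A walk that does reach depth $t$ is still credited by belief propagation to some nearby observation. The lower bound must show that this credit does not cancel the error.

Sections 2.1 and 2.2 apply both to almost every mask in the lattice model and to any finite graph of Section 1 with at least one observation.

### 2.1 Relation of the unwrapped tree and the random walk

The unwrapped tree consists of the non-backtracking paths from node $0$. Each tree node is a replica of the endpoint of its path, and inherits that node's mask and data. Write $o$ for the root and $|u|$ for the depth of $u$. After $t$ iterations, the belief at $0$ is the root marginal of the tree cut at depth $t$ [11].

Define

$$R_u^0=w\chi_u,\qquad R_u^h=w\chi_u+\sum_{v\text{ child of }u}\frac{R_v^{h-1}}{1+R_v^{h-1}}.\tag{7}$$

These numbers increase with $h$ to limits $R_u^\infty\le w+\Delta$. Unrolling (3) shows that, when $R_o^t>0$, a tree node $v$ of depth at most $t$ enters the estimate with weight

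$$W_t(v)=\frac{w\chi_v}{R_o^t}\prod_{u\in(o,v]}\frac1{1+R_u^{t-|u|}}.\tag{8}$$

Here $(o,v]$ is the path from $o$ to $v$ with the root omitted. In all other cases put $W_t(v)=0$. Summing $W_t$ over the replicas of $j$ gives $K_t(0,j)$.

Let $Y_m$ be simple random walk on the infinite tree, started at $o$. It projects to $X_m$, and we give it the same death time $\zeta$. We let both paths continue after $\zeta$, so that their laws do not depend on the mask. Put $W(v)=\Pr(Y_\zeta=v)$, and let $\sigma_t$ be the first time that $Y$ reaches depth $t$.

As in (1), $W_t$ is the law of the place of death of a walk on the cut tree. That walk can be coupled to agree with $Y$ until time $\sigma_t$. Hence

$$\sum_j|K_t(0,j)-K(0,j)|\le\sum_v|W_t(v)-W(v)|\le2\Pr(\zeta\ge\sigma_t).\tag{9}$$

This also holds when $R_o^t=0$, since the probability is then 1. Now $\sigma_t\ge t$ and $\zeta$ is finite almost surely, so $W_t\to W$. Thus $W(v)$ is given by (8) with every superscript replaced by $\infty$.

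Let $a_n$ be the sum of $W(v)$ over the replicas of $0$ at depth $n$. Put

$$S_t=\sum_{n>t}a_n,\qquad \delta_t=K(0,0)-K_t(0,0).$$

**Time change lemma:** For each $0<\eta<1$ there is $c_\eta>0$, depending only on $\eta$ and $\Delta$, such that the following hold for all large $t$.

(a) If $m=\lfloor(1-\eta)At\rfloor$, then

$$\sum_j|K_t(0,j)-K(0,j)|\le2\sum_jJ^m(0,j)+2e^{-c_\eta t}.$$

(b) If node $0$ is observed and $m\ge(1+\eta)At$, then

$$S_t\ge\kappa J^m(0,0)-e^{-c_\eta t}.$$

**Proof:** Away from the root, $|Y_m|$ increases with probability $(\Delta-1)/\Delta$ and otherwise decreases. Let $Z_m$ be a walk on $\mathbb Z$ with these increments, whose mean is $1/A$. The two can be coupled so that

$$Z_m\le|Y_m|\le1+\max_{i\le m}(Z_m-Z_i).$$

Hoeffding's inequality and a union bound give $\Pr(\sigma_t<m)\le e^{-c_\eta t}$ in case (a), and $\Pr(|Y_m|\le t)\le e^{-c_\eta t}$ in case (b).

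Part (a) follows from (9) and $\Pr(\zeta\ge m)=\sum_jJ^m(0,j)$. Part (b) follows from $S_t=\Pr(X_\zeta=0,\ |Y_\zeta|>t)$ and $\Pr(\zeta=m,\ X_m=0)=\kappa J^m(0,0)$. □

### 2.2 Bounding the cancellation

Belief propagation omits the weight $S_t$ of the deep replicas of $0$. But it gives too much weight to the shallow replicas, because $R_u^h\le R_u^\infty$. We show that when a small patch around $0$ is observed, this excess comes essentially from the last few levels of the tree.

Throughout this section $q=3/4$, and constants depend only on $\Delta$, $b$ and $w$.

**Precision lemma:** Let $u$ be a replica of a node at distance $D$ from the nearest observed node. For every $h\ge0$,

$$\frac{1+R_u^\infty}{1+R_u^h}\le1+C(D+1)q^{h-D}.$$

**Proof:** Put $k=\Delta-1\ge2$. Let $v$ be a descendant $s$ levels below $u$. By the turning property, there is an observed tree node at most $D+s+b$ levels below $v$. By (7), $1/R$ increases by at most 1 in passing from a child to its parent. Therefore

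$$1/R_v^{h-s}\le D+s+b+1/w\qquad\text{if }h\ge D+2s+b.\tag{10}$$

Every tree node has at least $k$ children. So (7) also gives $1/R_u^\infty\le(1+\max_v1/R_v^\infty)/k$, where the maximum is over the children. Iterating $s$ times and using (10),

$$\frac1{R_u^\infty}\le\frac1{k-1}+k^{-s}(D+s+b+1/w).$$

Letting $s\to\infty$ shows that $R_u^\infty\ge k-1$ at every tree node.

Now put $e_u^h=R_u^\infty/R_u^h-1$. For a child $v$ with $R_v^{h-1}>0$,

$$\frac{R_v^\infty/(1+R_v^\infty)}{R_v^{h-1}/(1+R_v^{h-1})}=1+\frac{e_v^{h-1}}{1+R_v^\infty}\le1+\frac{e_v^{h-1}}k.$$

Hence $e_u^h\le\max_ve_v^{h-1}/k$. If $h\ge D+b$, iterate this $s=\lfloor(h-D-b)/2\rfloor$ times and apply (10):

$$e_u^h\le k^{-s}(w+\Delta)(D+s+b+1/w)\le C(D+1)q^{h-D}.$$

The last step uses $k^{-1/2}<q$. The ratio in the lemma is at most $1+e_u^h$, which settles this case. If $h<D+b$, the ratio is at most $1+w+\Delta$, while $q^{h-D}\ge q^b$. □

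**Patch lemma:** Let $n,\ell,D_*$ be nonnegative integers with $(D_*+4)^2q^\ell\le1$. Suppose that all nodes within distance $\ell$ of $0$ are observed, and that every node within distance $n$ of $0$ is within distance $D_*$ of an observed node. Then there is a constant $C_0$ such that, for all $t\le n$,

$$\delta_t\ge S_t-C_0U_t,\qquad\text{where }U_t=\sum_{h=0}^tq^ha_{t-h}.\tag{11}$$

**Proof:** Let $v$ be a replica of $0$ at depth $t-h$. We compare $W_t(v)$ with $W(v)$ factor by factor in (8).

Since $R_o^t\ge w$, the precision lemma gives $R_o^\infty/R_o^t\le1+Cq^t\le1+Cq^h$.

The ancestor $i$ levels above $v$ appears in (8) with superscript $h+i$. It is a replica of a node within distance $i$ of $0$. The distance $D_i$ from that node to an observation therefore satisfies

$$D_i\le\min\{\max(i-\ell,0),\,D_*\}.$$

Splitting the sum at $i=\ell$ and $i=\ell+D_*$ gives

$$\sum_i(D_i+1)q^{i-D_i}\le4+(D_*+1)(D_*+3)q^\ell\le5.$$

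Multiplying the bounds from the precision lemma along the path, we obtain

$$W_t(v)\le W(v)\exp(Cq^h)\le W(v)(1+C_0q^h).$$

Summing over the replicas of $0$ gives $K_t(0,0)\le\sum_{i\le t}a_i+C_0U_t$. Since $K(0,0)=\sum_ia_i$, this is (11). □

If the tail $S_t$ decays slowly, a few terms near $t$ can rarely be comparable to the whole tail.

**Counting lemma:** Let $a_i\ge0$ be any sequence with $\sum_ia_i\le1$, and define $S_t$ and $U_t$ as above. Then $C_0U_t\le S_t/2$ for all but at most $(8C_0+4)\log(1/S_n)$ of the integers $0\le t<n$.

**Proof:** Put $V_t=S_t+U_t$. Then $V_0\le1$ and $V_{t+1}=V_t-U_t/4$. At an exceptional $t$ we have $V_t<(2C_0+1)U_t$, so

$$V_{t+1}\le V_t\exp\big(-1/(8C_0+4)\big).$$

The lemma follows because $V$ is nonincreasing and $V_n\ge S_n$. □

### 2.3 Regions without observations

We return to the lattice model and use one published theorem.

**Trapping theorem:** Let a continuous-time walk on $\mathbb Z^d$ start at $0$, cross each incident edge at rate 1, and die at rate $w$ at observed nodes. Its probability of surviving to time $s$, averaged over the mask, is

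$$\exp\Big(-(1+o(1))\,s^\alpha\min_{r>0}\big(\beta\Omega_dr^d+\Lambda_dr^{-2}\big)\Big).$$

For instant killing this is due to Donsker and Varadhan [2]. For finite $w$ it is the case $\gamma=0$ of the moment asymptotics of Biskup and König [1].

The jump chain of this walk, including its death, has transition matrix $J$. Take $s=(1-\eta)m/(2d)$. A walk that makes $m$ jumps before dying either survives to time $s$ or makes $m$ jumps by time $s$. The second event has probability exponentially small in $m$. Letting $\eta\to0$ after $m\to\infty$, we obtain

$$\mathbb EJ^m(0,0)\le\mathbb E\sum_jJ^m(0,j)\le\exp\big(-(c_*+o(1))m^\alpha\big).\tag{12}$$

For the reverse direction we use the standard empty-ball construction, with an observed patch beside the ball.

**Hole lemma:** Let $m\to\infty$ through even integers, and let $\ell=O(\log m)$. There are events $H$, depending only on the mask, and numbers $\theta>0$ with the following properties. On $H$, all nodes within distance $\ell$ of $0$ are observed and $J^m(0,0)\ge\theta$. Moreover

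$$\mathbb P(H)\,\theta^2\ge\exp\big(-(c_*+o(1))(2m)^\alpha\big).$$

In particular $\theta\ge\exp(-O(m^\alpha))$.

**Proof:** Put $r=r_*(2m)^{1/(d+2)}$. Let $B$ be the set of lattice points in the Euclidean ball of radius $r$ centered at $(\lceil r\rceil+\ell+1,0,\dots,0)$. Let $H$ be the event that the patch is fully observed and $B$ contains no observation. Then

$$\log\mathbb P(H)=-(1+o(1))\beta\Omega_dr^d .$$

On $H$, the restriction of $J$ to $B$ is simple random walk killed on leaving $B$. Using smooth test functions in the Rayleigh quotient shows that its top eigenvalue $\lambda_B$ satisfies

$$\lambda_B\ge1-\frac{\Lambda_d+o(1)}{2d\,r^2}.$$

Since $m$ is even, taking the trace gives a node $z\in B$ with $J^m(z,z)\ge\lambda_B^m/|B|$. Join $0$ to $z$ and back by a shortest path. Monotonicity of the even moments gives

$$J^m(0,0)\ge J^{m+2|z|}(0,0)\ge(\Delta+w)^{-2|z|}\lambda_B^m/|B|\ge e^{-Cr}\lambda_B^m .$$

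Take the last expression as $\theta$. Because $d\ge2$, we have $r=o(m^\alpha)$, and the definition of $r_*$ gives the stated bound. □

### 2.4 Proof of claim 1

Fix $0<\eta<1$.

*Upper bound.* Put $m=\lfloor(1-\eta)At\rfloor$. By Cauchy–Schwarz and (2),

$$\Big(\sum_jJ^m(0,j)\Big)^2\le Cm^dJ^{2m}(0,0).$$

Combine this with (6), part (a) of the time change lemma, and (12). The mean squared error at iteration $t$ is at most

$$\exp\big(-(c_*+o(1))(2(1-\eta)At)^\alpha\big).$$

This holds at every large iteration, so the same bound holds for $\mathcal E(t)$.

*Lower bound.* Conditioning on everything except $\xi_0$ shows that

$$\mathbb E(\hat x^{\,s}_0-x_0^*)^2\ge\operatorname{Var}(\xi_0)\,\mathbb E\delta_s^2.\tag{13}$$

Put $n=\lceil(1+\eta)t\rceil$, and let $m$ be the least even integer that is at least $(1+\eta)An$. Choose $\ell=O(\log t)$ with $(n+4)^2q^\ell\le1$. Take $H$ and $\theta$ from the hole lemma, and let a bar denote conditional expectation given $H$.

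On $H$ the origin is observed, so the patch lemma applies with $D_*=n$. Inequality (11) is linear, and therefore

$$\bar\delta_s\ge\bar S_s-C_0\bar U_s\qquad(s\le n).$$

For large $t$, part (b) of the time change lemma gives $\bar S_n\ge\kappa\theta/2$.

Apply the counting lemma to the sequence $\bar a_i$. There are only $O(t^\alpha)$ exceptional indices below $n$, while $[t,n)$ contains at least $\eta t$ integers. Hence some $s\in[t,n)$ satisfies

$$\bar\delta_s\ge\bar S_s/2\ge\bar S_n/2\ge\kappa\theta/4 .$$

By (13) and Jensen's inequality,

$$\mathcal E(t)\ge c\,\mathbb P(H)\,\theta^2\ge\exp\big(-(c_*+o(1))(2(1+\eta)^2At)^\alpha\big).$$

Letting $\eta\to0$ proves the formula for $\mathcal E$. Since $\mathcal E$ is monotone, the formula for $\tau$ follows. □

### 2.5 Proof of claim 2

We begin with the classical analysis of the recursion (4), as in [12]. Let $z_+,z_-$ be the roots of

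$$z^2-\omega\lambda z+\omega-1=0,$$

with $|z_+|\ge|z_-|$, and put $\varphi(\lambda)=|z_+|$. The quadratic formula shows that $\varphi$ is even, nondecreasing on $[0,1]$, and less than 1 on $(-1,1)$. Also $\varphi(1)=1$ and $\varphi'(1)=A_\omega/2$.

Writing $G_n=\sum_{i=0}^nz_+^iz_-^{n-i}$, we have $Q_n=G_n-z_+z_-G_{n-1}$. Therefore

$$|Q_n(\lambda)|\le(2n+1)\varphi(\lambda)^n\qquad(|\lambda|\le1).\tag{14}$$

The error at the origin is $\sum_{|i|\le2t}Q_{2t}(J)(0,i)\,x_i^*$. Apply Cauchy–Schwarz and (2), and split each $x_i^*$ into the terms of (1) with $|j-i|\le t$ and the rest. Given the mask, the first part has second moment at most $Ct^C$. The contribution of the second part is bounded by (5) and (14). We obtain

$$\mathbb E(\hat x^{\,t}_0-x_0^*)^2\le Ct^C\,\mathbb E\int\varphi^{4t}\,d\nu+Ce^{-ct},\tag{15}$$

with constants independent of $\omega$.

*Fixed $\omega$, upper bound.* Here and in the lower bound, constants may depend on $\omega$ and on $0<\eta<1$. There is $u>0$ such that

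$$|\lambda|^{(1+\eta)A_\omega}\le\varphi(\lambda)^2\le|\lambda|^{(1-\eta)A_\omega}\qquad(1-u\le|\lambda|\le1).\tag{16}$$

For smaller $|\lambda|$, the function $\varphi$ is bounded away from 1. With $m=\lfloor(1-\eta)A_\omega t\rfloor$ we get

$$\int\varphi^{4t}d\nu\le J^{2m}(0,0)+e^{-ct}.$$

Now use (15) and (12), and let $\eta\to0$.

*Fixed $\omega$, lower bound.* Suppose the origin is observed. Then $\sum_iJ^{2i}(0,0)\le1/\kappa$ by (1), so $1/(1-\lambda^2)$ is $\nu$-integrable. By (1), (2) and dominated convergence, the coefficient of $y_0$ in the error is

$$\delta'_t=\kappa\int\frac{Q_{2t}(\lambda)}{1-\lambda}\,d\nu(\lambda).$$

Near $\lambda=\pm1$ the roots are real and have different moduli. The coefficient of $z_+^n$ in $Q_n$ is $z_+(1-z_-)/(z_+-z_-)$. It equals 1 at $\lambda=1$ and $\omega/(2-\omega)$ at $\lambda=-1$, and both values are positive. After decreasing $u$, we therefore have $Q_{2t}\ge c\varphi^{2t}$ on $1-u\le|\lambda|\le1$ for all large $t$.

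Let $m$ be the least even integer that is at least $(1+\eta)A_\omega t$. By (14) and (16),

$$\delta'_t\ge cJ^m(0,0)-Ce^{-ct}.$$

On the event $H$ of the hole lemma, taken with $\ell=0$, this is at least $c\theta$ for large $t$. As in (13), the mean squared error is at least $c\,\mathbb P(H)\theta^2$. Letting $\eta\to0$ gives the matching lower bound.

*Tuned $\omega$.* Write $\omega=2-s$ with $0<s\le1$. Constants are now independent of $s$.

If the roots are not real, then $\varphi=\sqrt{1-s}$. If they are real and $\lambda\ge0$, then $z_-\ge z_+z_-=1-s$ and $(1-z_+)(1-z_-)=\omega(1-\lambda)$. In all cases

$$\varphi(\lambda)\le1-\min\{s/2,\ (1-|\lambda|)/s\}.\tag{17}$$

For even $m$ we have $\nu\{|\lambda|>1-u\}\le(1-u)^{-m}J^m(0,0)$. Take $m$ close to a sufficiently small constant times $u^{-(d+2)/2}$. Then (12) gives

$$\mathbb E\,\nu\{|\lambda|>1-u\}\le C\exp(-cu^{-d/2})\qquad(0<u\le1).\tag{18}$$

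Suppose $t\ge s^{-(d+1)}$, and put $u=(s/t)^{2/(d+2)}$. Then $u\le s^2$, so (17) gives $\varphi\le1-u/(2s)$ for $|\lambda|\le1-u$. Also

$$tu/s=u^{-d/2}=(t/s)^\alpha,\qquad t^\alpha\le(t/s)^\alpha\le t .$$

By (15) and (18), the mean squared error at every such $t$ is at most

$$C\exp\big(-c(t/s)^\alpha\big)\le C\exp(-cs^{-d}).$$

Choose $s=(C'\log(1/\varepsilon))^{-1/d}$ with $C'$ large. Then $\tau(\varepsilon)\le\lceil s^{-(d+1)}\rceil$, as required. □

## 3 Rates on finite networks

Claims 1 and 2 average over masks, and rare masks dominate the average. We now fix one finite network.

For either algorithm, define its rate as $\limsup_t\|E_t\|^{1/t}$, where $E_t$ is the matrix taking the data to the error after $t$ iterations. Call these rates $\rho_{\rm BP}$ and $\rho_{\rm SOR}$. They describe the actual iterates, and are attained for almost every data vector. Let $\rho_J$ be the spectral radius of $J$.

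**Claim 3:** Consider a finite connected $\Delta$-regular graph, $\Delta\ge3$, with turning length $b$. Suppose every node is within distance $D_*$ of an observed node, and some ball of radius $\ell$ is fully observed, where $(4/3)^\ell\ge(D_*+4)^2$. For each $0<\eta<1$ there is $g_0>0$, depending only on $\eta,\Delta,b,w$, such that $\rho_J\ge1-g_0$ implies

$$\rho_J^{(1+\eta)A}\le\rho_{\rm BP}\le\rho_J^{(1-\eta)A}.$$

So on slow problems of this kind, one iteration of belief propagation is worth $\Delta/(\Delta-2)$ Jacobi iterations. Some hypothesis on the mask is necessary. With a single observed node on a large torus, $\rho_J$ is close to 1 while $\rho_{\rm BP}=0$.

**Claim 4:** On the $d$-dimensional torus of even side $L$, $d\ge2$, observe each node independently with probability $0<p<1$. Put

$$g_L=\frac{\Lambda_d}{2d}\Big(\frac{\beta\Omega_d}{d\log L}\Big)^{2/d}.$$

As $L\to\infty$, with every $o(1)$ meant in probability,

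$$1-\rho_{\rm BP}=\Big(\frac d{d-1}+o(1)\Big)g_L .$$

Red-black SOR with fixed $\omega$ has $1-\rho_{\rm SOR}\ge(A_\omega-o(1))g_L$. With $\omega=2/(1+\sqrt{1-\rho_J^2})$ it has $1-\rho_{\rm SOR}\ge(1-o(1))\sqrt{8g_L}$.

**Proof of claim 3:** Choose $g_0$ small enough that $\rho_J^{2A}>e^{-c_\eta}$. Part (a) of the time change lemma, applied at every node, gives the upper bound.

For the lower bound, let $0$ be the center of the observed ball. The patch lemma then holds for every $n$. By the Perron–Frobenius theorem, $\nu$ has an atom at $\rho_J$, so $J^m(0,0)\ge\nu(\{\rho_J\})\rho_J^m$ for even $m$. Part (b) of the time change lemma gives

$$S_n\ge\gamma\,\rho_J^{(1+\eta)An}$$

for all large $n$, where $\gamma>0$ may depend on the network.

The number of exceptional indices below $n$ in the counting lemma is therefore at most

$$(8C_0+4)\big(2An\log(1/\rho_J)+\log(1/\gamma)\big).$$

After decreasing $g_0$, this is less than $n/3$ for large $n$. Hence $\delta_t\ge S_t/2$ for infinitely many $t$, which gives $\rho_{\rm BP}\ge\rho_J^{(1+\eta)A}$. □

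**Proof of claim 4:** We first show that $1-\rho_J=(1+o(1))g_L$. Estimates of this kind are standard for trapping problems [1, 10], and we include the short argument. Put $r_L=(d\log L/(\beta\Omega_d))^{1/d}$, so that $g_L=\Lambda_d/(2d\,r_L^2)$.

The torus contains $L^{d-o(1)}$ disjoint Euclidean balls of radius $(1-\eta)r_L$. Each contains no observation with probability $L^{-d(1-\eta)^d+o(1)}$. With probability tending to 1, at least one of them is empty. The Rayleigh quotient then gives

$$1-\rho_J\le(1+o(1))(1-\eta)^{-2}g_L .$$

Conversely, choose an even $m$ with $r_*m^{1/(d+2)}\sim r_L$. Then $mg_L$ has order $\log L$, and

$$c_*m^\alpha=d\log L+mg_L+o(\log L).$$

Since $m<L/2$, the lattice bound (12) applies on the torus. It gives

$$\mathbb E\rho_J^m\le\mathbb E\operatorname{tr}J^m\le\exp\big(-(1+o(1))mg_L\big).$$

By Markov's inequality, $\rho_J\le e^{-(1-\eta)g_L}$ with probability tending to 1. This proves the estimate for $\rho_J$.

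Next we check the hypotheses of claim 3. A union bound shows that, with probability tending to 1, every node is within distance $D_*=\lceil\log L\rceil$ of an observation. We may then take $\ell=O(\log\log L)$. There are $L^{d-o(1)}$ disjoint balls of that radius, each fully observed with probability $L^{-o(1)}$. With probability tending to 1, one of them is fully observed. Claim 3 now gives the formula for $\rho_{\rm BP}$.

For SOR, (14) gives $\rho_{\rm SOR}\le\varphi(\rho_J)^2$. For fixed $\omega$, use $\varphi'(1)=A_\omega/2$. The other choice of $\omega$ is Young's [12]. It makes the two roots coincide at $\lambda=\rho_J$, so

$$\varphi(\rho_J)^2=\omega-1=1-(1+o(1))\sqrt{8g_L}.\qquad\square$$

## 4 Extensions

### 4.1 Other initial messages

The factorization of a Gaussian model into potentials is not unique [11], and changing it amounts to changing the initial messages [7]. The factorization used in [4], for example, corresponds to starting (3) with $P_{ij}=1$ and $h_{ij}=0$.

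**Corollary 1:** Claims 1, 3 and 4 remain true for any fixed initial precisions $P_{ij}\ge0$, with initial $h_{ij}=0$.

**Proof:** The initial messages add a zero-mean prior at the leaves of the cut tree. This does not affect the walk before time $\sigma_t$, so (9) and the upper bounds are unchanged. It can only increase each $R$ in (8), and so can only increase $\delta_t$. Thus (11) and the lower bounds still hold. □

### 4.2 Convergence of the precisions

The slowdown is confined to the means.

**Corollary 2:** In the lattice model with constant initial messages, the precision $R_o^t$ of the belief at the origin satisfies $\mathbb E|R_o^\infty-R_o^t|\le C(3/4)^t$.

**Proof:** The distance $D$ from the origin to the nearest observation satisfies $\mathbb P(D\ge r)\le Ce^{-cr^d}$. Since $d\ge2$, the expectation of $(D+1)q^{-D}$ is finite. Apply the precision lemma at the root. □

## 5 Discussion

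Weiss and Freeman's geometric bound does not survive the removal of the prior at the unobserved nodes. In the planar lattice model, reaching and keeping mean squared error $\varepsilon$ takes:

- data within distance $O(\log(1/\varepsilon))$, if they are used exactly;
- $O(\log^{3/2}(1/\varepsilon))$ iterations of tuned red-black SOR;
- $\Theta(\log^2(1/\varepsilon))$ iterations of parallel belief propagation, with the same leading constant as Gauss–Seidel.

These asymptotic results do not contradict the measurements in [11], and the formulas suggest why a small experiment favors belief propagation. Its estimate is a weighted average of the observations as soon as any observation reaches a node, which is a good first guess for a smooth surface. Meanwhile the SOR iteration matrix with $\omega=1.9$ has spectral radius at least $0.9$, however easy the problem. That choice of $\omega$ pays off only when there are large regions without data, and in the plane their radius grows only as $\sqrt{\log L}$.

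Three questions remain open. The lower bound in claim 1 uses observation noise, so it does not cover the noiseless plane sampled in [11]. It concerns the time after which the error stays small, and we have not excluded unusually small errors at exceptional iterations. Finally, we have analyzed only the parallel schedule. Sequential sweeps produce unwrapped trees of a different shape, and we do not know whether they change the exponent or only the constant.
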